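# Optimal $K$-core attack on Erdős–Rényi graphs has critical exponent $3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $K\ge3$, the $K$-core of an Erdős–Rényi graph on $N$ vertices appears with linear size when the mean degree passes a threshold $D_K$. We determine, up to constant factors, how many deletions destroy it again. At mean degree $D_K+\varepsilon$, with $N^{-1/2}\ll\varepsilon\le1$, the minimum number of vertices, and also of edges, is with high probability of order $\varepsilon^{3/2}N$. In the random graph process, $t$ steps after the birth of the core, it is of order $t^{3/2}N^{-1/2}$ for $N^{1/3}\ll t\le N$, and it is bounded in probability for $t=O(N^{1/3})$. For small $\varepsilon$, a linear-time algorithm attains the upper bound. We also compare two static models of the attack on the core, for small $\varepsilon$. The acyclic form of the hierarchical cycle-tree packing model reaches the optimal order with $O(\log^2(1/\varepsilon))$ layers, but not with a number of layers that stays bounded as $\varepsilon\to0$. The time-horizon model needs at least $\varepsilon^{-1/2+o(1)}$ steps.

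## 1 Introduction

The $K$-core of a graph is what remains when vertices of degree less than $K$ are pruned for as long as possible. An attack set is a set of vertices whose deletion leaves an empty $K$-core. The smallest size of an attack set measures how well the core resists an informed adversary. Finding it is a minimal contagious set problem, in which a vertex of degree $d$ has activation threshold $d-K+1$.

For $K\ge3$, the core of an Erdős–Rényi graph emerges discontinuously at a mean degree $D_K$ [1, 2, 3]. At mean degree $D_K+\varepsilon$, random deletion of a fraction of order $\varepsilon$ of the edges removes it again. The effect of deleting one random edge was studied by Sato [4]. The fragility of the young core comes from its *corona*, the set of vertices of degree exactly $K$, whose clusters become critical at the threshold [5, 6]. The same criticality makes pruning slow [7] and produces finite-size corrections on the scale of $N^{1/3}$ edges [8].

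Optimal attacks have mostly been studied by the cavity method and by heuristics. One approach labels each vertex by its pruning time, up to a horizon $T$ [9, 10]. Zhou [11] and Zhou and Zhou [12] instead pack the vertices into $H$ layers of cycle-trees. Reference [12] observes numerically that convergence in $H$ is much faster than convergence in $T$. Degree-based attacks are analysed in [13], and heuristic edge attacks aimed at the corona are proposed in [14]. Rigorous orders of magnitude are known in a different regime, that of large degree and fixed activation threshold [15, 16]. To our knowledge, the order of the optimal attack near $D_K$ has not been determined before.

The present work shows that this order is $\varepsilon^{3/2}N$. The exponent has a simple origin. The corona is subcritical by an amount $\eta\asymp\sqrt\varepsilon$, so its large clusters have size about $\eta^{-2}$. Collapse sets in once about $\eta N$ vertices have been pruned, and this takes about $\eta^3N$ large clusters.

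The main difficulty is to show that no other strategy does better. A union bound over attack sets loses a factor $\log(1/\varepsilon)$, and in the regime of [16] a logarithmic gain really occurs. We exclude it here by reducing any successful attack to a subgraph in which the positions of the deleted vertices no longer appear. Our methods also prove an exponential separation between $H$ and $T$ near the threshold.

Section 2 defines the models. Section 3 states the results and derives them from two propositions. Section 4 lists what remains open. The propositions are proved in the Appendix, Section 5.

## 2 Model and corona clusters

Fix $K\ge3$. Graphs may have loops and multiple edges, and the degree $d_v$ counts the half-edges at $v$. Let $\gamma(G)$ be the minimum size of an attack set. Let $\gamma'(G)$ be the minimum number of edges whose deletion leaves an empty $K$-core. Both depend only on the core, and $\gamma\le\gamma'$.

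An *$H$-layer packing* gives each vertex a layer $h(v)\in\{0,\dots,H\}$ and puts arrows on some edges that lie within a positive layer. It must obey two rules.

1. Each vertex is the tail of at most one arrow, and the arrows form no directed cycle.
2. Each $v$ with $h(v)\ge1$ has fewer than $K$ half-edges that lead to layers $\ge h(v)$ and do not carry an arrow into $v$.

The vertices of layer $0$ are the *seeds*. They form an attack set, because the other layers can be pruned in order, following the arrows. Let $\gamma_H(G)$ be the minimum number of seeds.

This is the model of [12] with two changes. We forbid cycles of arrows, each of which costs an extra deletion in [12]. We also omit the normalising rules of [12], which force a vertex to point when it can and forbid needlessly high layers.

Let $\tilde\gamma_T(G)$ be the minimum number of seeds in a $T$-layer packing without arrows. This is the time-horizon model of [9, 10]: after the seeds are deleted, $T$ rounds of simultaneous pruning must empty the graph. We have $\gamma\le\gamma_H\le\tilde\gamma_H$. None of the four parameters increases on passing to a subgraph.

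In a graph of minimum degree at least $K$, call a vertex a *corona vertex* if its degree is $K$ and a *junction* otherwise. Declare two edges equivalent if they share a corona vertex, and take the transitive closure. The classes are the *clusters*, and the *size* $w$ of a cluster is its number of edges. An edge with both ends at junctions is a cluster by itself. If a cluster loses one edge, all its corona vertices can be pruned.

Let $L=\sum_vd_v$, let $n_d$ be the number of vertices of degree $d$, and put $q_d=dn_d/L$. The *gap* is
$$\eta=1-(K-1)q_K .$$

We next describe the critical degree distribution. Put
$$\pi_d(x)=\frac{e^{-x}x^d}{d!},\qquad \psi(x)=\sum_{d\ge K-1}\pi_d(x),\qquad \varphi(x)=\frac{(K-1)\pi_{K-1}(x)}{\psi(x)} .$$
The function $1/\varphi$ is a power series with positive coefficients, and $\varphi(0+)=K-1>1$. Hence $\varphi'<0$, and $\varphi(\mu)=1$ for a unique $\mu>0$. Since $(x/\psi)'=(1-\varphi)/\psi$, this $\mu$ is the unique minimiser of $x/\psi(x)$. The threshold is $D_K=\mu/\psi(\mu)$ [1]. Differentiation gives
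$$\Delta:=\mu-K+2=-\mu\varphi'(\mu)>0 .$$
For $d\ge K$ put $q_d^*=\pi_{d-1}(\mu)/\psi(\mu)$. Then $(K-1)q_K^*=1$ and $K(K-1)q^*_{K+1}=\mu$.

A degree sequence with minimum degree at least $K$ is *admissible* if
$$\sum_v2^{d_v}\le C_0L,\qquad \sum_d|q_d-q_d^*|\le\omega,\qquad \eta>0 .$$
Here $C_0$ depends only on $K$ and is fixed in Section 5.6. The constant $\omega>0$ is chosen last, and is sufficiently small in terms of $K$. Note that $\eta\le(K-1)\omega$.

The *configuration model* pairs the $L$ half-edges uniformly at random. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. The same convention applies to $O(\cdot)$ and $\asymp$. We write whp for "with probability tending to one".

## 3 Results

### 3.1 Theoretical results for Erdős–Rényi graphs

Let $(G_m)$ be the random graph process on $N$ vertices. Let $m_*$ be the first $m$ for which $G_m$ has a nonempty $K$-core.

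**Theorem 1.** For each $K\ge3$ there are $a,A>0$ such that, if $N^{1/3}\ll t\le N$, then whp
$$a\,t^{3/2}N^{-1/2}\le\gamma(G_{m_*+t})\le\gamma'(G_{m_*+t})\le A\,t^{3/2}N^{-1/2}.$$
If $t=O(N^{1/3})$, then $\gamma'(G_{m_*+t})$ is bounded in probability.

**Corollary 2.** For each $K\ge3$ there are $a,A>0$ such that, if $N^{-1/2}\ll\varepsilon\le1$, then $G=G(N,(D_K+\varepsilon)/N)$ whp satisfies
$$a\,\varepsilon^{3/2}N\le\gamma(G)\le\gamma'(G)\le A\,\varepsilon^{3/2}N .$$

**Theorem 3.** For each $K\ge3$ there are $a,A,\varepsilon_0>0$ with the following property. Let $\mathcal C$ be the core of $G_{m_*+t}$, with $\varepsilon=t/N$ and $N^{-2/3}\ll\varepsilon\le\varepsilon_0$. Alternatively, let it be the core of $G(N,(D_K+\varepsilon)/N)$, with $N^{-1/2}\ll\varepsilon\le\varepsilon_0$. For any $H=H(N)\ge1$ and $T=T(N)\ge2$, whp:

* (a) $\gamma_H(\mathcal C)\le A\varepsilon^{3/2}N$ if $H\ge A\log^2(1/\varepsilon)$;
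* (b) $\gamma_H(\mathcal C)\ge a\varepsilon^{1/2}N$ if $H\le a\log\log(1/\varepsilon)$;
* (c) $\tilde\gamma_T(\mathcal C)\ge aN/(T^3\log T)$.

By (c), the time-horizon model comes within a constant factor of the optimum only if $T$ is at least of order $\varepsilon^{-1/2}(\log(1/\varepsilon))^{-1/3}$.

These results follow from two propositions.

**Proposition 4.** Let $G$ be the configuration model with an admissible degree sequence, and suppose that $\eta^3L\to\infty$. Each of the following holds whp.

* (a) $\gamma(G)\ge c\eta^3L$.
* (b) Algorithm 1 below returns at most $C\eta^3L$ edges, and their deletion destroys the core.
* (c) $\gamma_H(G)\le C\eta^3L$ for $H\ge C\log^2(1/\eta)$.
* (d) $\gamma_H(G)>\eta L$ for $H\le c\log\log(1/\eta)$. For any given $T\ge2$, $\tilde\gamma_T(G)\ge cL/(T^3\log T)$.
* (e) The core stays nonempty when $\lfloor c\eta^2L\rfloor$ uniformly random edges are deleted. It becomes empty when $\lceil C\eta^2L\rceil$ such edges are deleted.

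For the second proposition we use the multigraph process with $M=\lceil D_0N/2\rceil$ edges, where $D_0=D_K+1$ and all endpoints are independent and uniform. It is simple with probability bounded away from zero. Conditioned on being simple, it is $(G_m)_{m\le M}$. Statements that hold whp therefore transfer to the simple process, and we use the same notation for both.

Put $\Phi(x)=x\psi(x)$. Let $m(\xi)$ be the largest $m\le M$ for which the core of $G_m$ has at most $N\Phi(\mu+2\xi)$ half-edges. Call this core $\mathcal C(\xi)$.

**Proposition 5.** There is $\xi_0>0$ such that the following holds in the multigraph process whenever $N^{-1/3}\ll\xi\le\xi'\le\xi_0$.

* (a) Given its degree sequence, $\mathcal C(\xi)$ is a configuration model.
* (b) Whp every core of the process that lies between $\mathcal C(\xi)$ and $\mathcal C(\xi')$, these two included, is admissible, with $L\asymp N$ and $c\xi\le\eta\le C\xi'$.
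* (c) Whp $m(\xi)-m_*\asymp\xi^2N$.

*Proof of Theorems 1 and 3 and Corollary 2.* First let $N^{1/3}\ll t\le\varepsilon_0N$, with $\varepsilon_0$ small. By Proposition 5(c) there are $\xi_1,\xi_2\asymp\sqrt{t/N}$ such that whp
$$m(\xi_1)\le m_*+t\le m(\xi_2).$$
The core of $G_{m_*+t}$ then contains $\mathcal C(\xi_1)$ and is contained in $\mathcal C(\xi_2)$. Apply the lower bounds of Proposition 4 to the first graph and the upper bounds to the second. Monotonicity gives Theorems 1 and 3 in this range.

For $\varepsilon_0N\le t\le N$, the lower bound in Theorem 1 follows by monotonicity. The upper bound follows from $m_*\le(K-1)N+1$. For $t=O(N^{1/3})$, compare with $t'=fN^{1/3}$, where $f\to\infty$ arbitrarily slowly. This gives $\gamma'\le Af^{3/2}$ whp, which implies boundedness in probability.

Finally, $N^{-1/2}(m_*-D_KN/2)$ converges in distribution [3, Theorem 1.4]. Realise $G(N,(D_K+\varepsilon)/N)$ as $G_m$ with an independent binomial $m$. If $\varepsilon\gg N^{-1/2}$, then whp $\varepsilon N/4\le m-m_*\le\varepsilon N$. Monotonicity gives the remaining statements. ∎

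### 3.2 Algorithmic results

The algorithm inspects a small part of the corona and attacks only the large clusters that it finds. Put $B=1+4/\Delta$, and let $\theta>0$ be sufficiently small in terms of $K$.

> **Algorithm 1 (corona probing).**
> 1. Replace $G$ by its $K$-core, and compute $L$ and $\eta$.
> 2. Set $y_0=B\eta$, $s=\lfloor y_0L\rfloor$, $x=\theta/y_0^2$ and $E=\emptyset$.
> 3. While fewer than $s$ edges have been read:
>    * Take the first corona vertex $v$ not yet met. Read its cluster edge by edge, stopping early if the total number of edges read reaches $s$.
>    * If the cluster was read completely and has fewer than $x$ edges, call this probe *void*. Otherwise call it *paid*, and add one edge at $v$ to $E$.
> 4. Return $E$.

**Theorem 6.** For each $K\ge3$ there are $A,\varepsilon_0>0$ with the following property. If $N^{-1/2}\ll\varepsilon\le\varepsilon_0$, then on $G(N,(D_K+\varepsilon)/N)$ Algorithm 1 whp returns, in linear time, at most $A\varepsilon^{3/2}N$ edges whose deletion destroys the core.

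*Proof.* Condition on the number $m$ of edges. In the multigraph process, the core of $G_m$ is a configuration model given its degrees, because pruning reveals only the edges that it removes. By Proposition 4(b), the probability that this core is admissible with $\eta\asymp\sqrt\varepsilon$ and that the algorithm fails tends to zero. This transfers to the simple process.

In the simple process, the preceding proof shows that the core lies whp between $\mathcal C(\xi_1)$ and $\mathcal C(\xi_2)$, with $\xi_1,\xi_2\asymp\sqrt\varepsilon$. Proposition 5(b) finishes the proof. ∎

Deleting one endpoint of each returned edge gives a vertex attack that is no larger.

## 4 Conclusion and discussion

The core is born with a jump, but the cost of destroying it grows continuously, with exponent $3/2$ for every $K\ge3$. Vertex attacks and edge attacks have the same order. Both beat random edge deletion by a factor of order $\varepsilon^{-1/2}$. Near the threshold, polylogarithmically many layers achieve what requires polynomially many time steps. This gives a rigorous counterpart of the fast convergence observed in [12].

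Our constants are not sharp, and we have not shown that $\gamma/(\varepsilon^{3/2}N)$ has a limit. The number of layers needed lies between orders $\log\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$, and we do not know its true order. Theorem 3 concerns the optimum of the packing model. It says nothing about the performance of message passing on that model.

## 5 Appendix

In Sections 5.1–5.5 we work in the configuration model. Except in Lemma 9, the degree sequence is admissible and $\eta^3L\to\infty$. The exponential moment condition gives $\sum_vd_v^k=O(L)$ for $k\le4$.

### 5.1 Exploration of the pairing

The first lemma is the usual exclusion of small cores, as in [17].

**Lemma 7.** There is $\delta_0>0$ such that whp every set $U$ of at most $\delta_0L$ vertices spans at most $5|U|/4$ edges.

*Proof.* Let $u=|U|$ and $k=\lfloor5u/4\rfloor+1\le3u$. There are at most $(C_0L)^u/u!$ ways to choose $U$ and a subset of its half-edges. A given set of $2k$ half-edges is paired within itself with probability at most $(2k/L)^k$. The failure probability is thus at most $\sum_{1\le u\le\delta_0L}(C(u/L)^{1/4})^u=o(1)$. ∎

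At least $|U|/6$ vertices of such a set have degree at most $2$ within it. In particular, it contains no $K$-core. We fix $\delta=\sqrt{\delta_0}/2$.

**Lemma 8.** There is $\omega_1>0$ such that, if nonnegative numbers $\tilde q_d$ ($d\ge K$) satisfy $\sum_d|\tilde q_d-q_d^*|\le\omega_1$, then
$$\sum_{d\ge K}\tilde q_d\,\mathbb P\big(\mathrm{Bin}(d-1,y)\ge d-K+1\big)\ge(K-1)\tilde q_Ky+cy^2\qquad(0\le y\le1-\delta).$$

*Proof.* The terms $d=K$ and $d=K+1$ contribute
$$(K-1)\tilde q_Ky+\Big[\tbinom K2\tilde q_{K+1}-\tbinom{K-1}2\tilde q_K\Big]y^2+O(y^3).$$
The bracket is $\Delta/2+O(\omega_1)$. This proves the claim for $y$ below a small constant $y_1$.

For $\tilde q=q^*$, Poisson thinning shows that the whole sum equals $1-\psi(\mu(1-y))/\psi(\mu)$. This exceeds $y$ on $(0,1)$, because $\mu$ is the unique minimiser of $x/\psi(x)$. The excess is bounded below on $[y_1,1-\delta]$, so the claim holds there for small $\omega_1$. ∎

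Give each vertex a threshold $r_v\ge0$, and call it *light* once $r_v$ of its half-edges have been paired. The *standard* thresholds are $r_v=\max(d_v-K+1,0)$. We use two kinds of steps.

* A *pruning step* selects an unpaired half-edge at a light vertex, by any rule that depends on the past. It pairs it with a uniformly random unpaired half-edge, its *partner*.
* A *random step* pairs two uniformly random unpaired half-edges.

At any stopping time, the remaining half-edges are still paired uniformly. Let $Z_i$ be the number of unpaired half-edges at light vertices after $i$ steps, and put
$$g(y)=\frac1L\sum_vd_v\,\mathbb P\big(\mathrm{Bin}(d_v-1,y)\ge r_v\big).$$
The next proof uses the clock construction of Janson and Luczak [2].

**Lemma 9.** Take any degrees with $\sum_v2^{d_v}=O(L)$, any thresholds, a fixed $\kappa>0$, and any $\eta\le1$ with $\eta^3L\to\infty$. Make $j\le L/4$ random steps, and then pruning steps for as long as possible. Put
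$$p=\frac{2j}{L-2j},\qquad y_i=1-\sqrt{(1-2i/L)(1-2j/L)} .$$
Whp, at every step $i\ge j$ that is reached and has $y_i\le1-\delta$,
$$\Big|Z_i-L(1-y_i)\big[g(y_i)-y_i+p(1-y_i)\big]\Big|\le\kappa(\eta^2+y_i^2)L .$$

*Proof.* Give the half-edges independent uniform clocks in $(0,1)$. Whenever a uniform unpaired half-edge is required, take the available one with the smallest clock. Let $Y_i$ be the last clock used in the first $i$ steps. Given the past, the unpaired half-edges have independent uniform clocks in $(Y_i,1)$, so each choice is indeed uniform.

Let $S(y)$ count the half-edges with clock above $y$ at vertices $v$ that have fewer than $r_v$ clocks in $(0,y]$. A vertex that is not light loses half-edges only through their clocks. Hence
$$Z_i=L-2i-S(Y_i),\qquad \mathbb ES(y)=L(1-y)(1-g(y)).$$

On $[0,1-\delta/2]$, the contribution of $v$ to $S$ jumps at rate $O(d_v)$, by at most $d_v$. Different vertices are independent. Write
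$$S(y)=S(0)+\mathcal M(y)-\int_0^yR(u)\,du,$$
where $\mathcal M$ is a martingale and $R$ is the total expected rate of decrease given the past. Then $\mathbb E\mathcal M(y)^2=O(yL)$ and $\operatorname{Var}R(u)=O(L)$. Doob's inequality and Cauchy–Schwarz give
$$\mathbb E\sup_{y\le z}|S(y)-\mathbb ES(y)|^2=O(zL)\qquad(z\le1-\delta/2).$$

Next, with independent unit exponentials $E_k,E'_k$,
$$-\log(1-Y_i)=\sum_{k\le i}\frac{E_k}{L-2k+1}+\sum_{k\le j}\frac{E'_k}{L-2k+2}.$$
For $y_i\le1-\delta$, this has mean $-\log(1-y_i)+O(1/L)$ and variance $O(y_i/L)$.

Apply Chebyshev's and Kolmogorov's inequalities on the scales $z=\eta,2\eta,4\eta,\dots$. For any fixed $\kappa'>0$, the two errors on scale $z$ are at most $\kappa'z^2L$ and $\kappa'z^2$, except with probability $O(1/(\kappa'^2z^3L))$. These probabilities sum to $o(1)$. The function $\mathbb ES$ is $O(L)$-Lipschitz, and $L-2i=L(1+p)(1-y_i)^2$. The claim follows. ∎

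To explore the cluster of a half-edge, declare it *active*. If it lies at a corona vertex, activate the other half-edges there too. Pair active half-edges one at a time. Call a step a *success* if the partner lies at a corona vertex not met before, and then activate the other $K-1$ half-edges of that vertex. The exploration ends after exactly $w$ steps.

**Lemma 10.** Let $0\le\eta'\le1$. Start a walk at $K$, with independent increments $-1+(K-1)I$, where $I$ is Bernoulli with mean $p'=(1-\eta'/2)/(K-1)$. Its hitting time $w'$ of zero satisfies
$$\mathbb P(w'\ge x)\le Cx^{-1/2}e^{-c\eta'^2x}\qquad(x\ge1).$$

*Proof.* The hitting time theorem [18] gives
$$\mathbb P(w'=k)=\frac Kk\,\mathbb P\Big(\mathrm{Bin}(k,p')=\frac{k-K}{K-1}\Big).$$
By Stirling's formula this is at most $Ck^{-3/2}e^{-c\eta'^2k}$. The time $w'$ is finite almost surely, so we may sum over $k\ge x$. ∎

This walk dominates a cluster exploration for as long as the conditional probability of a success is at most $p'$.

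### 5.2 The lower bound: Proposition 4(a)

Let $\tau\le1/4$ be a small constant. In this subsection $c$ and $C$ do not depend on $\tau$. Put
$$Q=\tau\eta L,\qquad p=\tau\eta^2,\qquad j=pQ/8=\tau^2\eta^3L/8 .$$
We prove that $\gamma(G)>j/4$ whp.

**Step 1: counting clusters.** During the first $Q$ steps of any sequence of cluster explorations, the success probability is at most
$$\frac{q_K}{1-2\tau\eta}\le\frac{1-\eta/2}{K-1}.$$
So Lemma 10 applies with $\eta'=\eta$. The expected number of clusters of size at least $Q/2$ is then $O(LQ^{-3/2})=o(1)$.

**Lemma 11.** For nonnegative functions $f_1,\dots,f_k$,
$$\mathbb E\sum\prod_{i=1}^kf_i(w(\mathcal K_i))\le\prod_{i=1}^k\Big[CL\sum_{x=1,2,4,\dots}x^{-3/2}e^{-c\eta^2x}\max_{x\le w<2x}f_i(w)\Big].$$
The sum on the left is over ordered tuples of distinct clusters $\mathcal K_1,\dots,\mathcal K_k$ of total size at most $Q$.

*Proof.* Root each cluster at one of its $2w$ half-edges, and divide its weight by $2w$. For each of the $L^k$ tuples of roots, explore the clusters in turn. Abandon the attempt if a root is already paired or if more than $Q$ steps are needed. Given the earlier explorations, the next one ends with $w\in[x,2x)$ with probability at most $Cx^{-1/2}e^{-c\eta^2x}$. ∎

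Apply the lemma with $f_i(w)=e^{c\eta^2w/2}\mathbf 1\{w\ge1/p\}$. Each bracket is at most $CLp^{3/2}$. Divide by $k!$, sum over $k$, and use Markov's inequality. The probability that some family of clusters, each of size at least $1/p$, has total size in $[Q/4,Q]$ is at most
$$\exp\big(C\tau^{3/2}\eta^3L-c\tau\eta^3L/8\big).$$
This is $o(1)$ for small $\tau$. From now on assume that no such family exists, and that all clusters have size less than $Q/2$.

**Step 2: an infection of clusters.** Form a bipartite multigraph $\mathcal B$ on the clusters and the junctions. Each half-edge at a junction gives one *link*, joining that junction to the cluster of its edge. Use the following rule: a junction with two links to infected clusters infects all its clusters.

Suppose that $\Gamma$ is an attack set with $|\Gamma|\le j/4$. For each corona vertex of $\Gamma$, infect its cluster. For each junction of $\Gamma$, infect the clusters of two of its links. This gives at most $j/2$ initially infected clusters.

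Every cluster is eventually infected. Indeed, consider the subgraph formed by the edges of the clusters that are never infected. In it, a corona vertex has degree $0$ or $K$. A junction has degree $0$ or at least $d_v-1\ge K$. The vertices of $\Gamma$ have degree $0$. Since $\Gamma$ is an attack set, this subgraph has no edges.

List the clusters one at a time in an order of infection, starting with the initial ones. Choose $\Gamma$ and this order by a fixed rule that depends only on $G$. Let $\mathcal P$ be the shortest initial segment of total size at least $Q/2$. Its total size is at most $Q$. By Step 1, its clusters of size less than $1/p$ have total size at least $Q/4$.

Now *mark* each cluster of $G$ independently, with probability $\min(1,pw)$. Given $G$, the expected number of marked clusters in $\mathcal P$ is at least $2j$. Whp there are at least $j$ of them.

**Step 3: removing the seeds from the description.** A *witness* is an acyclically oriented subgraph of $\mathcal B$ with the following properties.

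* Its clusters lie in $\mathcal P$ and include all the marked clusters of $\mathcal P$.
* Each junction has in-degree $2$, and each cluster has in-degree at most $1$.
* At most $j/2$ clusters have in-degree $0$. We call these *sources*.

A witness exists. Give each non-initial cluster of $\mathcal P$ a link from a junction that infected it, and orient into that junction its two earliest links.

Take a witness with the fewest nodes. Every junction and every unmarked cluster has positive out-degree, since otherwise it could be deleted. Call an unmarked source of out-degree $1$ a *leaf*.

Suppose that a junction has $\ell$ leaf parents and out-degree $k\le\ell$. Delete it together with those leaves. This removes $\ell$ sources and creates $k$, so it gives a smaller witness. Hence $k\ge\ell+1$ at every junction.

Now delete all leaves and all isolated clusters, and forget the orientation. Each junction keeps $k+2-\ell\ge3$ links. At least $j/2$ marked clusters are not sources, and each keeps its incoming link. We obtain a *skeleton*, by which we mean a subgraph of $\mathcal B$ without isolated nodes such that:

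* it has $r\ge j/2$ links;
* every junction has degree at least $3$;
* every cluster of degree $1$ is marked;
* its clusters have total size at most $Q$.

It remains to show that whp no skeleton exists.

**Step 4: counting skeletons.** Consider skeletons with $r$ links, $u$ junctions, $v_1$ clusters of degree $1$, and $v_2$ clusters of larger degree. Then
$$3u\le r,\qquad v_1+2v_2\le r,\qquad r\le2Q .$$

The law of the pairing is invariant under permutations of the junction half-edges, and there are at least $L/2$ of these. We may therefore first generate the clusters and their marks, and then attach their ends to the junction half-edges by a uniform bijection. A cluster of size $w$ has at most $2w$ such ends.

A given set of $r$ ends is mapped onto a given set of $r$ junction half-edges with probability at most $(2r/L)^r$. The number of sets of junction half-edges that meet exactly $u$ junctions is at most $(C_0L)^u/u!$.

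To count the sets of ends, use the bound on the total size to insert the factor $e^r\prod e^{-rw/Q}\ge1$, where the product is over the chosen clusters. Put
$$\sigma^2=\eta^2+r/Q\le3 .$$
A cluster of degree $k\ge2$ has weight $f(w)=(2w)^ke^{-rw/Q}/k!$. Its bracket in Lemma 11 is at most
$$\frac{C^kL}{k!}\sum_{x=1,2,4,\dots}x^{k-3/2}e^{-c\sigma^2x}\le C^k(L\sigma^3)\sigma^{-2k}.$$
The last inequality follows by comparison with $\int_0^\infty z^{k-5/2}e^{-c\sigma^2z}\,dz$, which converges because $k\ge2$.

A cluster of degree $1$ must be marked, so its weight is at most $2pw^2e^{-rw/Q}$. Its bracket is at most $C(L\sigma^3)\sigma^{-2}(p/\sigma^2)$.

There are at most $2^r$ lists of cluster degrees. The expected number of skeletons with the given parameters is therefore at most
$$C^r\,\frac{L^u}{u!}\Big(\frac rL\Big)^r\frac{(L\sigma^3)^{v_1+v_2}}{v_1!\,v_2!}\,\sigma^{-2r}\Big(\frac p{\sigma^2}\Big)^{v_1}.$$
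Use $1/k!\le e^rr^{-k}$ for $k=u,v_1,v_2$, and put $\beta=r/(L\sigma^3)$. The bound becomes
$$C^r\,\beta^{\,r-u-v_1-v_2}\,\sigma^{r-3u}\,(p/\sigma^2)^{v_1}. \tag{1}$$

We estimate its factors. Since $\sigma^3\ge\eta r/Q$, we have $\beta\le\tau$. The degree inequalities give $r-u-v_1-v_2\ge r/6-v_1/2$ and $\sigma^{r-3u}\le3^{r/2}$. Finally,
$$\frac{(p/\sigma^2)^2}{\beta}=\frac{p^2L}{\sigma r}\le\frac{\tau^2\eta^3L}{r}\le16 .$$
So (1) is at most $(C\tau^{1/6})^r$.

There are at most $(r+1)^3$ choices of $(u,v_1,v_2)$. For small $\tau$, the sum over $r\ge j/2$ tends to zero. This proves Proposition 4(a). ∎

### 5.3 The algorithm: Proposition 4(b)

Every paid probe except possibly the last reads at least $x$ edges. So $|E|\le s/x+1\le y_0^3L/\theta+1$, which is of order $\eta^3L$. We show that deleting $E$ destroys the core. In the estimates for the probing stage, the implied constants do not depend on $\theta$.

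**The probing stage.** Reveal the pairing as the algorithm reads it. Among the first $i$ steps, let $u_i$ count the successes and let $z_i$ count the steps whose partner is active. At most $2s$ vertices are met. Hence a success has conditional probability $q_K+O(y_0)$, and an active partner has conditional probability $O(y_0)$. By the maximal form of Azuma's inequality, with probability $1-O(e^{-cy_0^3L})$,
$$u_i=q_Ki+O(y_0^2L),\qquad z_i=O(y_0^2L)\qquad(i\le s). \tag{2}$$

Let $\ell$ be the number of probes, and suppose that the last one begins after step $i$. No half-edge is active just before it begins, so
$$K(\ell-1)+(K-1)u_i=i+z_i .$$
By (2), $\ell=O(y_0^2L)$.

As long as (2) holds, the success probability at step $i+1$ is at most
$$\frac{K(n_K-u_i)}{L-2i-1}\le q_K+O(y_0^2)\le\frac1{K-1}.$$
The last inequality holds because $\eta$ is small. Until (2) fails, the probe sizes are thus dominated by independent copies of the time $w'$ in Lemma 10, with $\eta'=0$.

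The variable $\min(w',x)$ has mean $O(\sqrt x)$ and variance $O(x^{3/2})$. By Chebyshev's inequality and $y_0^3L\to\infty$, whp the void probes contain $O(\sqrt\theta\,y_0L)$ edges in total.

Call a step whose partner lies at a junction a *hit*. The hit is *real* if it belongs to a paid probe. There are $s-u_s-z_s$ hits. The real ones therefore occupy a fraction
$$\alpha=y_0\big(1+O(y_0+\sqrt\theta)\big)$$
of the $(1-q_K)L$ junction half-edges.

The algorithm never uses the identity of a junction half-edge that it hits. Given all other information, these half-edges form a uniform sample without replacement. Among the vertices of degree $K+1$, let $X_k$ count those with exactly $k$ hits, all of them real. For $k=1,2$, direct counting gives
$$\mathbb EX_k=\tbinom{K+1}kn_{K+1}\alpha^k\big(1+O(y_0)+o(1)\big),\qquad \operatorname{Var}X_k\le\mathbb EX_k+O\big((\mathbb EX_k)^2/L\big).$$
Since $y_0^2L\to\infty$, whp
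$$X_1\ge q_{K+1}Ly_0\big(1-O(y_0+\sqrt\theta)\big),\qquad X_2\ge cy_0^2L. \tag{3}$$

**The collapse stage.** The remaining $L'=L-2s$ half-edges form a configuration model. Discard the vertices that have none of them. Give the other vertices the following thresholds.

* A corona vertex that has been met belongs to the last, paid, probe. It gets threshold $0$.
* Any other corona vertex gets threshold $1$.
* A junction gets $d_v-K+1$ minus its number of real hits, or $0$ if this is negative.

All corona vertices of paid clusters can be pruned from $G-E$. By induction, so can every vertex that becomes light in the remaining exploration.

For $d\ge K$, let $\tilde q_d$ be the fraction of the $L'$ half-edges that lie at vertices with $d$ remaining half-edges and threshold $d-K+1$. By Cauchy–Schwarz, the vertices met during probing carry $O(\sqrt{y_0}L)$ half-edges. Hence $\sum_d|\tilde q_d-q_d^*|\le\omega+O(\sqrt{y_0})\le\omega_1$. By (2) and (3),
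$$\begin{aligned}(K-1)\tilde q_K&\ge\frac{K(K-1)(n_K-\ell-u_s+X_1)}{L-2s}\\&\ge1-\eta+y_0\big[\mu-K+2-O(y_0+\sqrt\theta+\omega)\big]\\&\ge1-\eta+\Delta y_0/2\ \ge\ 1 .\end{aligned}$$
Here we chose $\theta$, and then $\omega$, small enough.

The vertices counted by $X_2$ have threshold $0$. Together with Lemma 8, this shows that the function $g$ of the remaining model satisfies
$$g(y)-y\ge c(y_0^2+y^2)\qquad(0\le y\le1-\delta).$$
Apply Lemma 9 with $j=0$ and a small $\kappa$. Whp, as long as $y_i\le1-\delta$,
$$Z_i\ge c(y_0^2+y_i^2)L\ge c(s+i)^2/L . \tag{4}$$

So the exploration continues until fewer than $\delta^2L$ half-edges are unpaired. A vertex that is then not known to be prunable either has an unpaired half-edge or was met during probing. There are at most $\delta^2L+2s\le\delta_0L$ such vertices. By Lemma 7, the core of $G-E$ is empty. ∎

### 5.4 Packing into few layers: Proposition 4(c)

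**Seeds.** Take as seeds the starting vertices of the paid probes. Also fix a spanning tree of the corona vertices of each cluster. Repeatedly add as a seed a deepest vertex whose remaining subtree has more than $\eta^{-3}$ vertices, and detach that subtree. This adds at most $\eta^3L$ seeds and leaves pieces with at most $\eta^{-3}$ vertices.

**Packing one tree.** Suppose that a tree of $k$ corona vertices has its root adjacent to a lower layer. We pack it by heavy-path decomposition [19]. Let each vertex point to a child with the largest subtree, and keep that child in the same layer. Place the other children one layer higher.

Every vertex then has a half-edge that leads to a lower layer or carries an incoming arrow, so rule 2 holds. Subtree sizes at least halve at each change of layer. Hence at most $1+\log_2k$ layers are used.

**Rounds.** In round $0$, pack the remaining corona vertices of all clusters that contain a seed. Each piece can be rooted next to a seed. Every later round has two parts, both placed above the layers already used.

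1. Put in one layer all unpacked junctions that have fewer than $K$ half-edges leading to unpacked vertices.
2. Pack the corona vertices of all remaining clusters that have an edge to a packed vertex.

Each round uses $O(\log(1/\eta))$ layers. Let $P_k$ be the set packed by the end of round $k$.

To bound the number of rounds, run the collapse stage of Section 5.3 in phases $1,2,\dots$. A phase starts with a queue of all unpaired light half-edges, and it ends when the queue is empty. A corona vertex that becomes light adds its half-edges to the current queue. A junction that becomes light waits for the next phase. By induction, every vertex queued in phase $k$ lies in $P_k$.

At step $i$, the queue length changes by at least
$$J_i=-1+(K-1)\mathbf 1\{\text{partner at a non-light corona vertex}\}-\mathbf 1\{\text{partner at a light vertex}\}.$$
At that time, at most $2s+i$ corona vertices have been met, and there are $O(s+i)$ light half-edges. While $y_i\le1-\delta$, it follows that
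$$\mathbb E[J_i\mid\text{past}]\ge-C(s+i)/L .$$

Let $\mathcal M_i$ be the sum of the centred variables $J_1,\dots,J_i$. Apply Doob's inequality on dyadic scales of $s+i$, and use $s^3/L^2\to\infty$. For any fixed $\kappa>0$, whp $|\mathcal M_i|\le\kappa(s+i)^2/L$ for all these $i$.

Suppose that a phase begins when $s+i=u$ and ends when $s+i=u'\le2u$. By (4),
$$0\ge cu^2/L-2Cu(u'-u)/L-5\kappa u^2/L .$$
For small $\kappa$, this forces $u'\ge(1+c')u$ with a constant $c'>0$. The collapse stage therefore reaches $y_i>1-\delta$ within $O(\log(L/s))=O(\log(1/\eta))$ phases. One round later, at most $\delta_0L$ vertices are unpacked.

By Lemma 7, each further layer without arrows can absorb a sixth of the unpacked vertices. After $O(\log(1/\eta))$ such layers, at most $\eta^3L$ remain. Move these to layer $0$, which cannot violate rule 2. We have used $O(\eta^3L)$ seeds and $O(\log^2(1/\eta))$ layers. ∎

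### 5.5 Too few steps or layers: Proposition 4(d)

**Time steps.** For $T>1/\eta$, the bound follows from $\tilde\gamma_T\ge\gamma$ and part (a). Let $2\le T\le1/\eta$, and put $y=b/T$ with a small constant $b$. Fix a set $\Gamma$ of at most $k=aL/(T^3\log T)$ vertices, where $a$ is small in terms of $b$. Hölder's inequality gives
$$\sum_{v\in\Gamma}d_v\le k^{2/3}\Big(\sum_vd_v^3\Big)^{1/3}\le y^2L .$$

Give the vertices of $\Gamma$ threshold $0$, and the others their standard thresholds. Explore one round of simultaneous pruning at a time, starting with $\Gamma$. After $i\le yL$ steps, at most $n_K+i$ non-light vertices have current degree $K$. The drift of $Z_i$ is therefore $O(y)$. By Azuma's inequality, except with probability $e^{-cy^3L}$, we have $Z_i\le C_1y^2L$ throughout these steps. The constant $C_1$ does not depend on $b$.

Each round takes at most as many steps as there are light half-edges at its start. The deletion of $\Gamma$ and the next $T$ rounds thus remove at most $(T+1)C_1y^2L<yL$ edges, provided that $b<1/(2C_1)$. So the graph is not emptied.

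The number of sets $\Gamma$ is at most $\exp(Ca\log(1/a)L/T^3)$. For small $a$, the union bound gives failure probability $\exp(-cb^3L/(2T^3))=o(1)$.

**Layers.** Let $W_x$ be the number of edges in clusters of size greater than $x$. For $1\le x\le2/\eta$, Lemma 10 gives $\mathbb EW_x\le CLx^{-1/2}$. A switching of two edges changes $W_x$ by $O(x)$.

A function of a uniform pairing that changes by at most $b$ under a switching deviates from its mean by $u$ or more with probability at most $2e^{-u^2/(Lb^2)}$ [20, Theorem 2.19]. Summing over dyadic $x$, we find that whp
$$W_x\le CLx^{-1/2}\qquad(1\le x\le1/\eta).$$

Consider any packing, and suppose that the layers below $h$ contain at most $\zeta L$ vertices, where $\eta\le\zeta\le1$. By Cauchy–Schwarz, at most $\lambda=C\sqrt\zeta L$ vertices are adjacent to those layers.

Every other vertex of layer $h$ has at least one incoming arrow, and at least two if it is a junction. The layer has no more arrows than vertices, so it contains at most $\lambda$ such junctions. Call these junctions, and the vertices of layer $h$ adjacent to lower layers, *special*. There are at most $2\lambda$ special vertices.

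Starting from any other vertex of the layer, follow arrows backwards. The path runs through corona vertices until it reaches a special vertex. Each special vertex emits at most one arrow, so the non-special vertices lie in at most $2\lambda$ clusters. With $x=\zeta^{-1/3}$, layer $h$ therefore has at most
$$2\lambda(1+x)+W_x\le C\zeta^{1/6}L$$
vertices.

If there are at most $\eta L$ seeds, induction shows that layers $0,\dots,H$ contain at most $C\eta^{6^{-H}}L$ vertices. The graph has at least $n_K\ge cL$ vertices. Since $\eta$ is small, this forces $H>c\log\log(1/\eta)$. ∎

### 5.6 Random deletions and the graph process

**Proof of Proposition 4(e).** Use the standard thresholds. By Lemma 8, and because each junction has threshold at least $2$,
$$-\eta y+cy^2\le g(y)-y\le-\eta y+Cy^2\qquad(0\le y\le1-\delta).$$
Deleting $j$ uniform edges amounts to making $j$ random steps. Apply Lemma 9 with a small $\kappa$.

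If $j$ is a small multiple of $\eta^2L$, the resulting estimate for $Z_i$ is negative at $y_i\approx\eta/(2C)$. Pruning must therefore stop earlier, and it leaves a nonempty core.

If $j$ is a large multiple of $\eta^2L$, the estimate is positive for all $y_i\le1-\delta$. Pruning then leaves at most $2\delta^2L$ half-edges, and Lemma 7 shows that the core is empty. ∎

**Proof of Proposition 5.** Given its degrees, $G_M$ is a configuration model whose edges come in uniform order. Run the process backwards. The next deleted edge that belongs to the current core is uniform in that core.

We can thus generate the decreasing sequence of cores by a single exploration with standard thresholds. It makes a pruning step when $Z_i>0$ and a random step when $Z_i=0$. At each zero of $Z$, the $2M-2i$ unpaired half-edges are those of the current core.

Let $i_1$ be the first $i$ with $2M-2i\le N\Phi(\mu+2\xi)$. Then $\mathcal C(\xi)$ is the core at the first zero at or after $i_1$. This is a stopping time, which proves (a).

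*Degrees along the exploration.* Use the clocks from the proof of Lemma 9, and put $x_i=D_0(1-Y_i)$. The non-light vertices are those with at least $K$ clocks above $Y_i$. Their current degrees are the numbers of such clocks.

The pairs (endpoint, clock) of the $2M$ half-edges are independent. Apply the bounded differences inequality on a grid of clock values, and use monotonicity between grid points. Whp, for all $i$ and each fixed $d\ge K$,
$$n_d(i)=N\pi_d(x_i)+O(N^{3/5}),\qquad 2M-2i-Z_i=N\Phi(x_i)+O(N^{3/5}). \tag{5}$$
Here $n_d(i)$ counts the vertices of current degree $d$.

Chebyshev's inequality also gives $\sum_v2^{d_v}\le2e^{D_0}N$ in $G_M$, whp. We take $C_0=4e^{D_0}/\Phi(\mu)$.

By (5), a core with $x_i\ge\mu$ has gap $1-\varphi(x_i)+O(N^{-2/5})$. Recall that $\varphi'(\mu)<0$, and note that $N^{-2/5}\ll\xi$. If $\xi_0$ is small, every core with $\xi/2\le x_i-\mu\le3\xi_0$ is therefore admissible, with $L\asymp N$ and $\eta\asymp x_i-\mu$.

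*No overshoot.* Let $i_2$ be the last $i$ with $2M-2i\ge N\Phi(\mu+\xi)$, so that $i_2-i_1\asymp\xi N$. To prove (b), it suffices to show that whp $Z$ has a zero in $[i_1,i_2]$, and likewise for $\xi'$.

By [2], or by Lemma 9, the core of $G_M$ whp has $(\Phi(\mu_0)+o(1))N$ half-edges. Here $\mu_0>\mu$ is the largest root of $x=D_0\psi(x)$. For small $\xi_0$, the first zero $i_0$ of $Z$ therefore precedes $i_1$.

Let $i_*$ be the first time after $i_0$ at which $Z_i>N^{3/5}$, or at which one of the two estimates in (5) fails with $d=K$. For $i_0\le i<\min(i_*,i_2)$ we have $x_i\ge\mu+\xi/2$. At a pruning step in this range, the partner lies at a non-light vertex of current degree $K$ with probability at most $(1-c\xi)/(K-1)$.

The increments of $Z$ at these pruning steps are thus dominated by independent variables $V_i=-1+(K-1)I_i$, where each $I_i$ is Bernoulli with that mean. A random step leaves $Z\le2K$. For a suitable $\nu\asymp\xi$,
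$$\mathbb Ee^{\nu V_i}\le e^{-c\xi^2}.$$

The probability that some block of consecutive $V_i$, with indices at most $M$, has sum above $N^{3/5}-2K$ is at most $CN^2e^{-\nu N^{3/5}}=o(1)$. Hence whp $i_*>i_2$.

In that case, if $Z$ has no zero in $[i_1,i_2]$, then $V_{k+1}+\dots+V_{i_2}\ge-2K$ for some $k\le i_1$. Apply the maximal inequality for nonnegative supermartingales to these sums, read backwards from $i_2$. The probability of this event is at most
$$Ce^{-c\xi^2(i_2-i_1)}\le Ce^{-c\xi^3N}=o(1).$$
This proves (b).

*Distance from the birth.* The event $\{m(\xi)=m\}$ is determined by the edge set of $G_m$ and the edges added after time $m$. Given these, the edges of $G_{m(\xi)}$ are still in uniform order. By (b), a fraction of them bounded away from zero lies in $\mathcal C(\xi)$.

Deleting the last $\lfloor c\xi^2N\rfloor$ edges removes at most that many uniform edges of $\mathcal C(\xi)$. By Proposition 4(e), whp a core survives if $c$ is small. By hypergeometric concentration, deleting the last $\lceil C\xi^2N\rceil$ edges removes whp at least $c'C\xi^2N$ uniform edges of $\mathcal C(\xi)$, for a constant $c'>0$. If $C$ is large, whp no core survives. This proves (c). ∎
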